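# Optimal Release Totals and the Limits of Balancing in a Robust Water Reservoir System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir operator must decide how much water to release and where to take it from. In the distributionally robust cycle model of Caro, Glanzer and Rajaram, the main structural result addresses the second question for perfectly correlated inflows, and the total is set by a heuristic. We study both questions, assuming that net inflows are atomless, bounded away from zero, and able to refill the system in one year. For proportional net inflows and a linear shortage cost, we obtain the entire optimal policy for any number $N$ of reservoirs from an equation for a function of one variable. If the inflow density is also bounded, a randomized algorithm finds an $\varepsilon$-optimal policy in time nearly linear in $N$ and polynomial in $1/\varepsilon$, with the other model constants fixed. For a linear cost and an arbitrary joint inflow distribution, a static minimization gives the optimal cycle cost and policy whenever its minimizer does not exceed demand in total. For general costs, balancing remains optimal under reservoir-specific noise if the joint inflow density is Schur-concave. It can fail under noise with unequal inflow shares. It can also fail in the original model when evaporation is not proportional to inflow.

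**Key words:** Water resource management, distributionally robust optimization, stochastic shortest path, majorization

## 1. Introduction

Reservoirs that serve a common downstream demand are interchangeable when water is delivered, but not when it is collected. One may overflow while another is still half empty. The cost of a release therefore depends on both its size and its location, and a planning model must track every storage level. The resulting dynamic program grows exponentially with the number of reservoirs.

Caro, Glanzer and Rajaram (n.d.), henceforth CGR, study such a system over cycles that start and end with all reservoirs full. An adversary may distort each year's inflow distribution at a relative entropy penalty. Their main result, Proposition 7, states that a given optimal total release should be split so as to balance the reservoirs. It leaves two questions open. First, it does not determine the total. CGR take the total from an aggregated model and report suboptimality gaps of 3% to 15%. Second, it requires perfectly correlated inflows, and CGR name this proposition as the main obstacle to allowing reservoir-specific noise.

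Balancing has a long history. Lund and Guzman (1999) review the space rule and the New York City rule, which allocate empty space so as to limit spills. Nash and Weber (1978), Evans et al. (2019) and Zachary et al. (2021) prove the optimality of leveling rules for stores with limited discharge rates. Hanser (2026) examines numerically when such a fleet behaves like one store. In these discharge problems it is optimal to serve as much demand as possible. In the cycle model, withholding water can shorten the cycle, so choosing the total is a separate problem.

We borrow several ideas. Our ordering of states is a weighted form of weak majorization, analogous to the energy-power transform described by Zachary et al. (2021). Majorization also underlies the optimality of routing to the shortest non-full queue (Sparaggis et al. 1993). We handle noise with a convolution theorem of Marshall and Olkin (1974). Our target policy follows the myopic base-stock argument of Veinott (1965); see Bouakiz and Sobel (1992) for base-stock policies under exponential utility.

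Under the standing assumption of Section 2, our contributions are as follows.

1. **The Complete Optimal Policy** (Section 3.2). For proportional net inflows and a linear shortage cost, we determine the optimal total release in every state. The $N$-dimensional problem reduces exactly to a one-dimensional one, for all capacities and demand levels. This is our main result. To our knowledge, no such reduction was known.
2. **Imperfect Correlation** (Sections 3.1 and 3.3). For general costs, we extend the balancing rule to inflows with a Schur-concave density. For a linear cost, we solve the cycle problem under any joint inflow distribution, provided that an explicit target drawdown does not exceed demand.
3. **Limits of Balancing** (Section 3.4). Under a class of multiplicative noise models, balancing is always optimal if and only if the inflow shares are equal. We also show that Proposition 7 of CGR is false as stated when evaporation is not proportional to inflow.
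4. **Computation** (Section 4). In the setting of the main result, with a bounded inflow density, we give an approximation scheme whose running time is nearly linear in $N$.

Section 5 relates the results to the case studied by CGR, and Section 6 concludes. Proofs are collected in the Electronic Companion (EC).

## 2. Model Formulation

We describe the model of CGR in terms of empty space. Reservoir $i$ has usable capacity $K_i=C_i-S_i^{\min}>0$ and *deficit* $d_i=C_i-S_i$. The state space is $\mathcal D=\prod_{i=1}^N[0,K_i]$. Vector inequalities, minima $\wedge$, maxima $\vee$ and positive parts are componentwise, and $|z|=\sum_i z_i$ for $z\ge0$.

In state $d$, the operator chooses a post-release deficit $y$ with $d\le y\le K$. The total release $X=|y|-|d|$ costs $c(X)$, where $c:\mathbb R_+\to\mathbb R_+$ is continuous and nonincreasing. We call the cost *linear* if $c(X)=\kappa(D-X)^+$ with $\kappa,D>0$. This is the cost in the baseline case study of CGR.

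A net inflow vector $\xi$ then arrives, independently across years, and the next state is $(y-\xi)^+$. The cycle ends when this state is $0$. CGR take
$$\xi_i=a_i\Gamma-e_i, \tag{1}$$
where $\Gamma$ is a scalar random variable, $a_i=(1-\beta_i)\alpha_i>0$ is the retained inflow share, and $e_i$ is evaporation. We allow a general joint distribution, subject to the following counterpart of their Assumption 1.

**Assumption 1.** Each $\xi_i$ is atomless. There is an integer $L\ge1$ with $L\xi\ge K$ almost surely, and $p:=\mathbb P(\xi\ge K)>0$.

Fix a confidence parameter $\theta>0$ and let $\rho(Z)=\theta\log\mathbb E\,e^{Z/\theta}$. This is the worst-case expectation of $Z$ under the relative entropy penalty. For a bounded Borel function $U$ on $\mathcal D$, let $U^\circ(d)=U(d)\mathbf 1\{d\ne0\}$ and
$$(\mathcal WU)(y)=\rho\big(U^\circ((y-\xi)^+)\big),\qquad (\mathcal TU)(d)=\inf_{d\le y\le K}\big\{c(|y|-|d|)+(\mathcal WU)(y)\big\}.$$
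The robust Bellman equation of CGR, their equation (5), is $v=\mathcal Tv$. Here $v(0)$ is the cost of a whole cycle, while $v^\circ(0)=0$ records that a cycle has ended.

For a stationary Borel policy $\pi$, define $\mathcal T_\pi$ by using $y=\pi(d)$ in place of the infimum. The cost of $\pi$ is $v^\pi=\lim_k\mathcal T_\pi^k0$, which is $\rho$ applied to the sum of shortage costs until the cycle ends. Put $B=Lc(0)$.

**Lemma 1.** *The equation $v=\mathcal Tv$ has a unique bounded Borel solution, which is the uniform limit of $\mathcal T^k0$. Both $v$ and $W:=\mathcal Wv$ are continuous and nondecreasing, with values in $[0,B]$. Every policy satisfies $v^\pi\ge v$, with equality if $\mathcal T_\pi v=v$.*

## 3. Model Analysis

Assumption 1 is in force throughout. Given shares $a\in(0,\infty)^N$, define
$$b(\lambda)=K\wedge\lambda a,\qquad G(\lambda)=|b(\lambda)|,\qquad m=\max_i K_i/a_i .$$
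The function $G$ is continuous and strictly increasing on $[0,m]$. For $0\le X\le|K|-|d|$, the *balanced decision* is
$$Y(d,X)=d\vee b(\lambda),\qquad\text{with $\lambda$ chosen so that }|Y(d,X)|=|d|+X .$$
This vector is unique and nondecreasing in $X$. It draws first on the reservoirs with the smallest $d_i/a_i$ and skips those that are exhausted.

### 3.1. Splitting a given release

We consider two classes of inflows.

- **(P) Proportional inflows:** $\xi=\Gamma a$ for a scalar random variable $\Gamma$.
- **(S) Schur-concave inflows:** $\xi$ has a Schur-concave density on $\mathbb R^N$, and $a=(1,\dots,1)$.

Model (1) belongs to (P), after a shift of $\Gamma$, when $e_i/a_i$ is the same for all $i$. In that case $Y$ is the split described in Proposition 7 of CGR. Class (S) contains all symmetric log-concave densities and their mixtures. In particular, it contains $\xi_i=\Gamma\zeta_i-e$, where the noise factors $\zeta_i$ are i.i.d. with a log-concave density and independent of $\Gamma>0$. Capacities may differ arbitrarily in both classes.

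Define the *profile* of a vector $d\ge0$ by
$$F_d(\gamma)=\sum_i(d_i-a_i\gamma)^+,\qquad\gamma\ge0,$$
and write $d\preceq d'$ if $F_d\le F_{d'}$.

**Lemma 2.** *Every decision $y$ that releases $X$ from state $d$ satisfies*
$$F_y\ \ge\ \max\{F_d,\ |d|+X-G\},$$
*with equality for $y=Y(d,X)$.*

**Theorem 1.** *Under (P) or (S), for every cost $c$, the functions $v$ and $W$ are nondecreasing with respect to $\preceq$. For every state $d$ and every feasible total $X$, the decision $Y(d,X)$ is optimal among those that release $X$.*

Case (S) extends the balancing rule to reservoir-specific noise. Case (P) is the result of CGR restricted to proportional evaporation. We include a proof because their unrestricted statement fails (Proposition 1).

### 3.2. Managing a system with proportional inflows

Suppose that (P) holds and the cost is linear. Define the *level* and the *slack* of a state by
$$M(d)=\max_i d_i/a_i,\qquad s(d)=G(M(d))-|d|\ \ge0 .$$
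The level is the inflow needed to fill the system. The slack is the largest amount that can be released without raising the level. The key observation is that using one unit of slack never costs more than $\kappa$ in the future.

**Lemma 3.** *Under (P) and a linear cost, if $d\le d'$ and $M(d)=M(d')$, then*
$$v(d')-v(d)\le\kappa(|d'|-|d|)\qquad\text{and}\qquad W(d')-W(d)\le\kappa(|d'|-|d|).$$

Since each unit delivered saves $\kappa$ immediately, slack should be used until demand is met. Each year is then of one of two kinds. Either the slack covers demand and there is nothing to decide, or all slack is used and the system lands on the curve $b(\cdot)$. We therefore only need the function
$$w(\lambda):=W(b(\lambda)),\qquad 0\le\lambda\le m .$$

To obtain an equation for $w$, we pass over the years of the first kind. Start from $y_0=b(\lambda)$ and let
$$d_{t+1}=(y_t-\Gamma_ta)^+,\qquad \sigma=\min\{t\ge1:s(d_t)<D\},\qquad y_t=Y(d_t,D)\quad(1\le t<\sigma), \tag{2}$$
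where the $\Gamma_t$ are independent copies of $\Gamma$. This process involves no optimization. Write $d^\lambda=d_\sigma$ for its exit state. For a continuous function $u$ on $[0,m]$, put
$$g_u(d)=\mathbf 1\{d\neq0\}\min_{M(d)\le\mu\le m}\big\{c(G(\mu)-|d|)+u(\mu)\big\}.$$

**Theorem 2.** *Suppose that (P) holds and the cost is linear.*

*(a) The following policy is optimal in every state. If $s(d)\ge D$, choose $Y(d,D)$. Otherwise choose $b(\mu^*)$, where $\mu^*$ is the smallest minimizer of*
$$c(G(\mu)-|d|)+w(\mu)\qquad\text{over }\mu\in[M(d),m]. \tag{3}$$
*Thus the optimal total is $X^*=D$ in the first case and $X^*=G(\mu^*)-|d|$ in the second. In the second case, which includes $d=0$, the minimum in (3) equals $v(d)$.*

*(b) We have $\sigma\le L$ almost surely, and $w$ is the unique continuous solution of*
$$w(\lambda)=\rho\big(g_w(d^\lambda)\big),\qquad 0\le\lambda\le m. \tag{4}$$

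*(c) If $D>\sum_{i:\,K_i/a_i<m}K_i$, then $\sigma=1$ and (4) becomes*
$$e^{w(\lambda)/\theta}=\mathbb P(\Gamma\ge\lambda)+\mathbb E\Big[\mathbf 1\{\Gamma<\lambda\}\exp\Big(\tfrac1\theta\min_{\lambda-\Gamma\le\mu\le m}\big\{c\big(G(\mu)-G(\lambda)+G(\Gamma)\big)+w(\mu)\big\}\Big)\Big]. \tag{5}$$

The reduction is exact, and it requires no convexity of the value function. The system can still visit states far from the curve $b(\cdot)$, but no value needs to be stored for them.

### 3.3. Managing a system with arbitrarily correlated inflows

We keep the linear cost and drop all restrictions on the dependence between inflows. With $\eta=\kappa/\theta$, define on $\mathcal D$
$$H(y)=\mathbb E\,e^{\eta(D-|y\wedge\xi|)},\qquad Q(y)=e^{\eta(D-|y|)}\,\mathbb P(\xi\ge y),\qquad R(y)=\frac{H(y)-1}{Q(y)} .$$
The function $R$ is continuous, and $R(0)=1-e^{-\eta D}<1$.

**Theorem 3.** *For a linear cost and any inflow distribution satisfying Assumption 1,*
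$$-\theta\log\Big(1-\min_{y\in\mathcal D}R(y)\Big)\ \le\ v(0)\ \le\ -\theta\log\Big(1-\min_{y\in\mathcal D,\ |y|\le D}R(y)\Big). \tag{6}$$
*Suppose that $R$ has a minimizer $y^*$ on $\mathcal D$ with $|y^*|\le D$, as it does whenever $D\ge|K|$. Then*
$$v(d)=\kappa|d|-\theta\log(1-R(y^*))\qquad\text{for all }d\le y^*,$$
*and releasing $y^*-d$ every year is optimal from these states. In particular, it is optimal throughout a cycle. Moreover, every optimal decision at $d=0$ minimizes $R$.*

The target $y^*$ fixes both the total and the split, and no dynamic program has to be solved.

In model (1), with arbitrary evaporation, the search can be confined to the curve $y^\lambda=K\wedge(\lambda a-e)^+$. Considering $\Gamma\ge\lambda$ and $\Gamma<\lambda$ separately gives
$$|y^\lambda\wedge\xi|=\min\{|y^\lambda|,\,|K\wedge\xi|\}.$$
No vector in $\mathcal D$ with the same total attains a larger value. Among such vectors, $y^\lambda$ therefore has the smallest $H$ and the largest $Q$. If a minimizer of $R$ along the curve has total at most $D$, then $R\ge0$ along the curve, and that point minimizes $R$ on all of $\mathcal D$.

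### 3.4. When balancing fails

In model (1), the rule of CGR equalizes the post-release quantities $\delta_i=(y_i+e_i)/a_i$ as far as feasibility permits. This prepares the system to fill in one year. A reservoir with heavy evaporation, however, falls further behind in every additional year.

**Proposition 1.** *There is a two-reservoir instance of model (1), with a linear cost and satisfying the assumptions of CGR, that has a state with the following property. For every optimal total $X^*$, the split prescribed by their Proposition 7 costs at least 14% more than the optimum, even if all later decisions are optimal.*

The gap in their argument lies in the proof of their Proposition 6, which takes the ordering of two states to be inherited by the next year's states. Unequal values of $e_i/a_i$ destroy this property.

The equal shares in (S) cannot be dropped either.

**Proposition 2.** *Let $\xi_i=a_i\chi_i$, where $\chi$ is exchangeable and has a continuous density with compact support in $(0,\infty)^N$. Suppose that the $a_i$ are not all equal. Then there are capacities satisfying Assumption 1, a linear cost and a value of $\theta$ for which no balanced decision is optimal at $d=0$.*

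**Corollary 1.** *Let $\xi_i=a_i\Gamma\zeta_i$, where $\Gamma$ has compact support in $(0,\infty)$. Let the $\zeta_i$ be i.i.d. and independent of $\Gamma$, with a continuous log-concave density of compact support in $(0,\infty)$. Then some balanced decision is optimal in every state, for all admissible capacities, costs and $\theta$, if and only if $a_1=\dots=a_N$.*

For this class of multiplicative noise, Corollary 1 settles whether the balancing rule extends. With unequal shares it does not, however small the noise.

## 4. Computational Solution

### 4.1. An approximation scheme

Equation (4) can be solved by simulation on a one-dimensional grid $\mathcal G=\{0,m/J,\dots,m\}$. The use of an empirical Bellman operator is standard (cf. Rust 1997). Let $\hat g_u$ denote $g_u$ with $\mu$ restricted to $\mathcal G$.

1. Draw $n$ independent inflow paths of length $L$. For each path and each $\lambda\in\mathcal G$, run (2) and record $M(d^\lambda)$ and $|d^\lambda|$.
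2. Let $\hat\rho$ be $\rho$ under the empirical distribution of the paths. Starting from $u_0=0$, apply $k$ times the map $(\hat{\mathcal R}u)(\lambda)=\min\{B,\hat\rho(\hat g_u(d^\lambda))\}$.
3. Return the policy $\pi$ of Theorem 2(a), with $w$ replaced by $u_k$ and $\mu$ restricted to $\mathcal G$.

**Theorem 4.** *Suppose that (P) holds, the cost is linear, and $\Gamma$ has a density bounded by $f$. For $\varepsilon,\nu\in(0,1/2)$, the parameters $J,n,k$ can be chosen so that $v^\pi\le v+\varepsilon$ on $\mathcal D$ with probability at least $1-\nu$, using*
$$O\Big(\big(\varepsilon^{-3}N\log(2N)+\varepsilon^{-4}\log(1/\varepsilon)\big)\log\tfrac1{\varepsilon\nu}\Big)$$
*operations. Arithmetic operations, exponentials, logarithms and draws of $\Gamma$ each count as one. The implied constant depends only on $p$, $L$, $\kappa D$, $\theta$ and $fm$.*

The constant from our proof is exponential in $B/\theta$, but it does not depend on $N$.

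### 4.2. Bounds for other inflows

Any inflow vector lies between two proportional ones. Put
$$\Gamma^-=\min_i\xi_i/a_i,\qquad\Gamma^+=\max_i\xi_i/a_i,\qquad\omega=\sup_\gamma\big[\mathbb P(\Gamma^-\le\gamma)-\mathbb P(\Gamma^+\le\gamma)\big].$$

**Corollary 2.** *Suppose that $\Gamma^-a$ satisfies Assumption 1 with constants $L$ and $p$. Let $v^\pm$ be the optimal costs for the inflows $\Gamma^\pm a$, and let $\pi^-$ be an optimal policy for $\Gamma^-a$. For any cost $c$, the cost of $\pi^-$ under the true inflow $\xi$ satisfies*
$$v^+\le v\le v^{\pi^-}\le v^-\le v^++\theta e^{2B/\theta}\omega/p .$$

For a linear cost, Theorem 2 supplies $v^+$, $v^-$ and $\pi^-$. In model (1), if the density of $\Gamma$ is bounded by $f$, then $\omega\le f\,(\max_ie_i/a_i-\min_ie_i/a_i)$.

## 5. Case Study: Sacramento River Basin

The parameters reported by CGR give the following values, where maf denotes million acre-feet.

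| Reservoir | $K_i$ (maf) | $a_i$ | $K_i/a_i$ (maf) | $e_i/a_i$ (maf) |
|---|---|---|---|---|
| Shasta | 3.550 | 0.556 | 6.38 | 0.164 |
| Trinity | 1.969 | 0.147 | 13.39 | 0.262 |
| Folsom | 0.839 | 0.238 | 3.52 | 0.139 |

Evaporation is not proportional, so Theorem 2 applies to this system through Corollary 2. The two bounding inflows $\Gamma^\pm$ differ by about 0.124 maf.

Trinity has the largest ratio $K_i/a_i$. The other two reservoirs hold 4.389 maf of usable water, which is below the baseline demand of 4.482 maf. Both bounding problems therefore reduce to the explicit equation (5), once the fitted inflow distribution is truncated from below to meet Assumption 1. We have not repeated the numerical experiments of CGR.

## 6. Conclusion

For proportional net inflows and a linear shortage cost, the robust cycle problem is exactly one-dimensional. This determines the total release that CGR take as given. Under reservoir-specific noise, balancing remains optimal for Schur-concave inflows but can fail for unequal shares. For a linear cost, a fixed target is optimal throughout a cycle under any dependence structure, provided that its total does not exceed demand.

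Two problems remain open. We do not characterize the optimal total for general convex costs. For non-proportional inflows whose target exceeds demand, we obtain only bounds and, under (S), the optimal split.

## References

Bouakiz, M., M. J. Sobel. 1992. Inventory control with an exponential utility criterion. *Operations Research* **40**(3) 603–608.

Caro, F., M. Glanzer, K. Rajaram. n.d. Sustainable management of a water reservoir system facing climate uncertainty. Working paper.

Evans, M. P., S. H. Tindemans, D. Angeli. 2019. Minimizing unserved energy using heterogeneous storage units. *IEEE Transactions on Power Systems* **34**(5) 3647–3656.

Hanser, P. Q. 2026. Resource adequacy with renewables and storage, Part IV: Storage fleets, coupled reservoirs, and fuel security. arXiv:2612.01859.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

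Lund, J. R., J. Guzman. 1999. Derived operating rules for reservoirs in series or in parallel. *Journal of Water Resources Planning and Management* **125**(3) 143–153.

Marshall, A. W., I. Olkin. 1974. Majorization in multivariate distributions. *Annals of Statistics* **2**(6) 1189–1200.

Marshall, A. W., I. Olkin, B. C. Arnold. 2011. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Nash, P., R. Weber. 1978. A simple optimizing model for reservoir control. Technical report, University of Cambridge.

Rust, J. 1997. Using randomization to break the curse of dimensionality. *Econometrica* **65**(3) 487–516.

Sparaggis, P. D., D. Towsley, C. G. Cassandras. 1993. Extremal properties of the shortest/longest non-full queue policies in finite-capacity systems with state-dependent service rates. *Journal of Applied Probability* **30** 223–236.

Veinott, A. F. 1965. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. *Management Science* **12**(3) 206–222.

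Zachary, S., S. Tindemans, M. Evans, J. Cruise, D. Angeli. 2021. Scheduling of energy storage. *Philosophical Transactions of the Royal Society A* **379**. arXiv:2006.16979.

# Electronic Companion

## EC.1. Supplemental material

We use the following published facts about majorization. The first three can be found in Marshall et al. (2011, Chapters 3–4).

- A vector $z$ is weakly submajorized by $z'$ if and only if $\sum_i(z_i-\gamma)^+\le\sum_i(z_i'-\gamma)^+$ for all real $\gamma$.
- A function on $\mathbb R^N$ preserves this order if and only if it is nondecreasing and Schur-convex.
- Symmetric log-concave functions are Schur-concave.
- The convolution of two Schur-concave functions on $\mathbb R^N$ is Schur-concave whenever it exists (Marshall and Olkin 1974).

We also need three elementary estimates.

**Lemma EC.1.** *Let $Z,Z'$ be bounded random variables that both vanish on an event of probability at least $p$. If $Z\le A$ and $Z-Z'\le z$ for constants $A,z\ge0$, then*
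$$\rho(Z)-\rho(Z')\le(1-pe^{-A/\theta})z .$$

**Lemma EC.2.** *Let $U,U'$ be bounded Borel functions on $\mathcal D$, let $A,\varepsilon\ge0$, and suppose $U\le A$. If $U\le\mathcal TU+\varepsilon$ and $\mathcal TU'\le U'$, then $U\le U'+\varepsilon e^{A/\theta}/p$.*

**Lemma EC.3.** *Let $\varphi:[0,\infty)\to[1,e^{B/\theta}]$ be nonincreasing. Let $\Gamma',\Gamma''\ge0$ be atomless, with $\mathbb P(\Gamma'\le\gamma)-\mathbb P(\Gamma''\le\gamma)\le\omega$ for all $\gamma$. Then*
$$\theta\log\mathbb E\varphi(\Gamma')-\theta\log\mathbb E\varphi(\Gamma'')\le\theta e^{B/\theta}\omega .$$

## EC.2. Proofs

**Proof of Lemma EC.1.** Let $\mathbb Q$ have density $e^{Z/\theta}/\mathbb Ee^{Z/\theta}$. By Jensen's inequality,
$$\rho(Z')-\rho(Z)=\theta\log\mathbb E^{\mathbb Q}e^{(Z'-Z)/\theta}\ge\mathbb E^{\mathbb Q}(Z'-Z).$$
The event on which both variables vanish has $\mathbb Q$-probability at least $pe^{-A/\theta}$. Elsewhere $Z-Z'\le z$. □

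**Proof of Lemma EC.2.** Let $z=\sup(U-U')^+$. Every decision ends the cycle on the event $\{\xi\ge K\}$, so Lemma EC.1 gives
$$\mathcal TU-\mathcal TU'\le(1-pe^{-A/\theta})z. \tag{EC.1}$$
Hence $z\le\varepsilon+(1-pe^{-A/\theta})z$. □

**Proof of Lemma EC.3.** Each set $\{\varphi>t\}$ is empty or an interval starting at $0$. Integrating over $t\in[0,e^{B/\theta}]$ gives $\mathbb E\varphi(\Gamma')-\mathbb E\varphi(\Gamma'')\le e^{B/\theta}\omega$. Finally, $\log x-\log x'\le(x-x')^+$ for $x,x'\ge1$. □

**Proof of Lemma 1.** Let $U$ be continuous. Since $\mathbb P(\xi_i=y_i)=0$ for every $i$ and $y$, dominated convergence shows that $\mathcal WU$ is continuous. By the maximum theorem, $\mathcal TU$ is continuous and the infimum is attained.

Suppose that $U$ is also nonnegative and nondecreasing. Then so are $U^\circ$ and $\mathcal WU$. If $d\le d'$, any release vector feasible at $d'$ is feasible at $d$ and leaves a smaller deficit. Hence $\mathcal TU$ is nondecreasing.

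Let $\ell(d)$ be the least integer $\ell\ge1$ with $d\le\ell K/L$. Releasing nothing leads to a state at most $(\ell(d)-1)K/L$. Thus $\bar U=c(0)\ell$ satisfies $\mathcal T\bar U\le\bar U$, and so $0\le\mathcal T^k0\le\bar U\le B$.

By (EC.1) with $A=B$, the iterates $\mathcal T^k0$ converge uniformly to a fixed point $v$. It inherits their continuity, monotonicity and bounds, and these pass to $W$. Lemma EC.2 gives uniqueness.

Finally, $\mathcal T_\pi^k0\ge\mathcal T^k0$ gives $v^\pi\ge v$. Monotonicity of $\mathcal T_\pi$ gives
$$U\ge0\ \text{ and }\ \mathcal T_\pi U\le U\quad\Longrightarrow\quad v^\pi\le U. \tag{EC.2}$$
Taking $U=v$ completes the proof. □

**Proof of Lemma 2.** Since $y\ge d$, we have $F_y\ge F_d$. Since $y\le K$,
$$F_y(\gamma)=|y|-|y\wedge\gamma a|\ge|d|+X-G(\gamma).$$
Now let $y=d\vee b(\lambda)$. For $\gamma\ge\lambda$, each coordinate has $y_i=d_i$ or $d_i\le y_i\le a_i\gamma$, so $F_y(\gamma)=F_d(\gamma)$. For $\gamma\le\lambda$, we have $y\wedge\gamma a=b(\gamma)$, so the second bound is an equality. □

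**Proof of Theorem 1.** Let $U\ge0$ be continuous and $\preceq$-monotone. Then $U^\circ$ is $\preceq$-monotone, because $d\preceq0$ implies $d=0$. We first show that $\mathcal WU$ is $\preceq$-monotone.

Under (P), the profile of $(y-\Gamma a)^+$ is $F_y(\cdot+\Gamma)$. The order is therefore preserved for each realization of $\Gamma$, and the claim follows.

Under (S), the box $\mathcal D$ need not be symmetric, so we extend $U$. For $z\in\mathbb R^N$, set
$$\psi(z)=\sup\big\{e^{U^\circ(d)/\theta}:\ d\in\mathcal D,\ d\preceq z^+\big\}.$$
If $z$ is weakly submajorized by $z'$, then $z^+\preceq z'^+$. Hence $\psi$ is bounded, nondecreasing and Schur-convex. Being monotone in each coordinate, it is Lebesgue measurable. Also, $\psi(z)=e^{U^\circ(z^+)/\theta}$ whenever $z^+\in\mathcal D$.

The function $\Psi(y)=\mathbb E\psi(y-\xi)$ is nondecreasing. It is Schur-convex by the convolution theorem, applied to $\sup\psi-\psi$ and the density of $\xi$. It equals $e^{\mathcal WU/\theta}$ on $\mathcal D$, where $\preceq$ coincides with weak submajorization. The claim follows.

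Next let $d\preceq d'$, and let $y'$ attain $(\mathcal TU)(d')$ with total release $X$. Since $|d|\le|d'|$, the total $X$ is feasible at $d$. By Lemma 2,
$$F_{Y(d,X)}=\max\{F_d,|d|+X-G\}\le\max\{F_{d'},|d'|+X-G\}\le F_{y'} .$$
Hence $(\mathcal TU)(d)\le(\mathcal TU)(d')$.

By induction and Lemma 1, $v$ and $W$ are $\preceq$-monotone. Lemma 2 also gives $Y(d,X)\preceq y$ for every decision $y$ with total $X$, which proves the last assertion. □

**Proof of Lemma 3.** Call a function $U$ *regular* if $U(d')-U(d)\le\kappa(|d'|-|d|)$ whenever $d\le d'$ and $M(d)=M(d')$. The zero function is regular, and regularity passes to limits. It suffices to show that $\mathcal WU$ and $\mathcal TU$ are regular when $U$ is continuous and regular.

Let $y\le y'$ have the same level. Put $z=(y-\Gamma a)^+$ and $z'=(y'-\Gamma a)^+$. Then $z\le z'$, and both have level $(M(y)-\Gamma)^+$. In particular, they vanish together. Moreover, $|z'|-|z|\le|y'|-|y|$. Thus
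$$U^\circ(z')\le U^\circ(z)+\kappa(|y'|-|y|),$$
and applying $\rho$ shows that $\mathcal WU$ is regular.

Now let $d\le d'$ have the same level, and put $\Delta=|d'|-|d|$. Let $y$ attain $(\mathcal TU)(d)$ with total $X$. The decision $y'=y\vee d'$ is feasible at $d'$. It has $M(y')=M(y)$, because $M(y)\ge M(d)=M(d')$.

The number $t=|y'|-|y|=|(d'-y)^+|$ lies in $[0,\Delta]$, and $y'$ releases $X-(\Delta-t)$ from $d'$. Since $c$ is $\kappa$-Lipschitz,
$$(\mathcal TU)(d')\le\big[c(X)+\kappa(\Delta-t)\big]+\big[(\mathcal WU)(y)+\kappa t\big]=(\mathcal TU)(d)+\kappa\Delta .\qquad\square$$

**Proof of Theorem 2.** (a) By Theorem 1, $v(d)$ is the minimum over feasible $X$ of
$$\Phi(X)=c(X)+W(Y(d,X)).$$

For $X\le s(d)$, we have $d\le Y(d,X)\le b(M(d))$, so $Y(d,X)$ has level $M(d)$. By Lemma 3, $\Phi$ is nonincreasing on $[0,\min\{D,s(d)\}]$. For $X\ge D$, the shortage cost is zero and $W$ is nondecreasing, so $\Phi$ is nondecreasing there.

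If $s(d)\ge D$, it follows that $X=D$ is optimal. If $s(d)<D$, we may restrict attention to $X\ge s(d)$. The corresponding balanced decisions are exactly the vectors $b(\mu)$ with $M(d)\le\mu\le m$. This gives (3).

(b) The releases in (2) do not change the level. Hence
$$M(d_t)=(\lambda-\Gamma_0-\dots-\Gamma_{t-1})^+\qquad\text{for }1\le t\le\sigma .$$
Since $L\Gamma\ge m$ almost surely and $s(0)=0<D$, we obtain $\sigma\le L$.

For $1\le t<\sigma$, we have $d_t\ne0$, and (a) gives $v^\circ(d_t)=W(y_t)$. Therefore $\exp(v^\circ(d_{t\wedge\sigma})/\theta)$, $t\ge1$, is a bounded martingale with mean $e^{w(\lambda)/\theta}$. Part (a) also gives $v^\circ(d_\sigma)=g_w(d_\sigma)$. Evaluating the martingale at $t=L$ proves (4).

Let $u,u'$ be continuous solutions and put $z=\sup(u-u')^+$. Then $g_u-g_{u'}\le z$, and $d^\lambda=0$ on the event $\{\Gamma_0\ge m\}$, which has probability $p$. Lemma EC.1 gives $z\le(1-pe^{-A/\theta})z$ for a finite $A$. Hence $z=0$, and uniqueness follows by symmetry.

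(c) If $K_i/a_i\ge\lambda$, then
$$d_{1,i}=a_i(\lambda-\Gamma_0)^+=b_i(M(d_1)),$$
so reservoir $i$ contributes nothing to $s(d_1)$. Every other reservoir has $K_i/a_i<m$ and contributes at most $K_i$. Thus $s(d_1)<D$ and $\sigma=1$.

For $\Gamma_0\ge\lambda$, we have $d_1=0$. For $\Gamma_0<\lambda$, we have $M(d_1)=\lambda-\Gamma_0$ and $|d_1|=G(\lambda)-G(\Gamma_0)$. Substitution into (4) gives (5). □

**Proof of Theorem 3.** For $r<1$, let $U_r(d)=\kappa|d|-\theta\log(1-r)$. Using $|(y-\xi)^+|=|y|-|y\wedge\xi|$ and separating the event $\{\xi\ge y\}$, we get
$$e^{\eta(D-|y|)}e^{(\mathcal WU_r)(y)/\theta}=Q(y)+\frac{H(y)-Q(y)}{1-r}=\frac{1+Q(y)(R(y)-r)}{1-r}.$$
Equivalently,
$$\kappa(D-|y|+|d|)+(\mathcal WU_r)(y)=U_r(d)+\theta\log\big(1+Q(y)(R(y)-r)\big). \tag{EC.3}$$

Let $r^*=\min_{\mathcal D}R$. Since $c(X)\ge\kappa(D-X)$, equation (EC.3) gives $U_{r^*}\le\mathcal TU_{r^*}$. Lemma EC.2 then gives $U_{r^*}\le v$, which proves the lower bound in (6).

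Let $\bar y$ minimize $R$ subject to $|y|\le D$, and put $r=R(\bar y)$. Since $H(\bar y)\ge1$, we have $0\le r\le R(0)<1$, and so $U_r\ge0$.

The set $\{d\le\bar y\}$ is invariant under the policy $\pi(d)=\bar y$. On this set the release is at most $D$, so (EC.3) gives $\mathcal T_\pi U_r=U_r$. Applying (EC.2) on this set yields $v\le v^\pi\le U_r$. This proves the upper bound. If $|y^*|\le D$, taking $\bar y=y^*$ proves the formula for $v$ and the optimality of the target policy.

In that case, $v\ge U_{r^*}$ and (EC.3) show that every decision $y$ at $d=0$ satisfies
$$c(|y|)+W(y)\ge v(0)+\theta\log\big(1+Q(y)(R(y)-r^*)\big).$$
The right side exceeds $v(0)$ unless $R(y)=r^*$. □

**Proof of Proposition 1.** Take
$$a=(1,1),\qquad e=(0,2),\qquad K=(8,8),\qquad c(X)=(1000-X)^+,\qquad\theta\ge10^6 .$$
Let $\Gamma$ have a continuous density with support $(4,11)$ such that $\mathbb P(\Gamma\ge10)=1/2$ and $\mathbb P(\Gamma\le4.01)\ge0.4999$. Assumption 1 and its counterpart in CGR both hold. Consider $d=(6,4)$, which is balanced in their sense, with $\delta_1=\delta_2=6$.

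*Upper bound on the optimum.* Choose $y=(8,4)$. The cycle ends if $\Gamma\ge10$. In any case, the next state is at most $(4,2)$, and from there a zero release ends the cycle surely. Hoeffding's lemma gives
$$v(d)\le998+\rho(1000\cdot\mathbf 1\{\Gamma<10\})\le1498+\frac{10^6}{8\theta}\le1498.125 .$$

*Lower bounds.* We use $\rho\ge\mathbb E$. No release exceeds $16$, so every year costs at least $984$. Call a year dry if $\Gamma\le4.01$, in which case $\xi\le\xi^0:=(4.01,2.01)$. A decision $y\not\le\xi^0$ does not end the cycle in a dry year, so its total cost is at least $984+0.4999\cdot984>1475$. Consequently,
$$v(d')\ge1475\ \text{ if }d'\not\le\xi^0,\qquad v(d')\ge\min\{1475,\ 993.98+|d'|\}\ \text{ for all }d'.$$

A release of at most $0.04$ from $d$, followed by a dry year, leaves $d'\ge(1.99,1.99)$. Its total cost is therefore at least
$$999.96+0.4999\cdot997.96>1498.8 .$$
Hence every optimal total satisfies $X^*>0.04$.

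The rule of CGR draws equally from both reservoirs until the first is exhausted, and then from the second. It therefore gives $y_2>4.02$. After a dry year $d'_2>2.01$, so the cost of this decision is at least
$$984+0.4999\cdot1475>1721>1.14\cdot1498.125.\qquad\square$$

**Proof of Proposition 2.** Let $\bar m$ be the essential supremum of $\min_i\chi_i$. Set $\kappa=1$ and $D=2\bar m|a|$. Choose $\theta$ so large that
$$1+e^{\eta D}(e^{\eta D}-1)<\max_ia_i/\min_ia_i. \tag{EC.4}$$
Then choose $m<\bar m$ so close to $\bar m$ that $p=\mathbb P(\min_i\chi_i\ge m)\le1-e^{-\eta D/2}$, and put $K=ma$.

Assumption 1 holds and $|K|\le D/2$. The balanced decisions at $d=0$ are the vectors $\lambda a$ with $0\le\lambda\le m$. By Theorem 3, it suffices to show that none of them minimizes $R$.

For small $y\geq 0$, we have $R(y)=1-e^{-\eta(D-|y|)}$, so $0$ is not a minimizer. Neither is $K$, because
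$$R(K)\ge\frac{1-e^{-\eta(D-|K|)}}{p}\ge1>R(0).$$

Suppose that $y=\lambda a$ with $0<\lambda<m$ is a minimizer, with value $r\in[0,1-e^{-\eta D}]$. Then $H-1-rQ$ has an interior minimum at $y$. Put
$$P=\mathbb P(\xi\ge y),\qquad P_1=\mathbb P(\chi_1>\lambda)\ge P>0,\qquad I_i=\mathbb E\big[e^{\eta|(y-\xi)^+|}\mathbf 1\{\chi_i>\lambda\}\big].$$
By exchangeability, the partial derivatives of $u\mapsto\mathbb P(\chi\ge u)$ at $(\lambda,\dots,\lambda)$ have a common value $-h$. Differentiation gives
$$\partial_iH=-\eta e^{\eta(D-|y|)}I_i,\qquad\partial_iQ=-e^{\eta(D-|y|)}(\eta P+h/a_i).$$
The condition $\partial_iH=r\,\partial_iQ$ therefore says that $a_i(I_i-rP)=rh/\eta$ for every $i$.

Since $P_1\le I_i\le e^{\eta D}P_1$, we have
$$I_i-rP\ge e^{-\eta D}P_1,\qquad|I_i-I_j|\le(e^{\eta D}-1)P_1 .$$
It follows that
$$\frac{a_j}{a_i}=\frac{I_i-rP}{I_j-rP}\le1+e^{\eta D}(e^{\eta D}-1)\qquad\text{for all }i,j,$$
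which contradicts (EC.4). □

**Proof of Corollary 1.** Given $\Gamma$, the vector $\chi=\Gamma\zeta$ has a symmetric log-concave density. Averaging over $\Gamma$ gives a continuous Schur-concave density with compact support in $(0,\infty)^N$. For equal shares, apply Theorem 1. For unequal shares, apply Proposition 2. □

**Proof of Theorem 4.** Take $J\ge L$ and put $h=m/J$, so that $\Gamma\ge h$ almost surely.

*Discretization.* If $\lambda\le\lambda'\le\lambda+h$, then $b(\lambda')-\Gamma a\le b(\lambda)-(\Gamma-h)a$. Apply Lemma EC.3 to $\Gamma-h$ and $\Gamma$, with $\varphi(\gamma)=\exp\big(v^\circ((b(\lambda)-\gamma a)^+)/\theta\big)$. This gives
$$w(\lambda')-w(\lambda)\le\varepsilon_0:=\theta e^{B/\theta}fm/J .$$
Rounding $\mu$ up to the grid preserves feasibility and does not increase the shortage cost. Hence restricting (3) to $\mathcal G$ raises its minimum by at most $\varepsilon_0$. In particular, $g_w\le\hat g_w\le g_w+\varepsilon_0$.

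*Sampling.* If $0\le u\le B$, then $0\le\hat g_u\le B+c(0)\le2B$. Take $n\ge2p^{-2}\log(2/\nu)$. By Hoeffding's inequality and a union bound, the following two statements hold together with probability at least $1-\nu$.

- At least a fraction $p/2$ of the paths have $\Gamma_0\ge m$.
- For all $\lambda\in\mathcal G$,
$$\big|\hat\rho(\hat g_w(d^\lambda))-\rho(\hat g_w(d^\lambda))\big|\le\varepsilon_1:=\theta e^{2B/\theta}\sqrt{\frac{\log(4(J+1)/\nu)}{2n}} .$$

We work on this event and put $q=\tfrac12pe^{-2B/\theta}$. Lemma EC.1, applied to the empirical distribution, shows that $\hat{\mathcal R}$ is a contraction with modulus $1-q$ on $[0,B]^{\mathcal G}$. By (4), $\|\hat{\mathcal R}w-w\|_\infty\le\varepsilon_0+\varepsilon_1$ on the grid. Therefore
$$\|u_k-w\|_\infty\le\varepsilon_2:=B(1-q)^k+(\varepsilon_0+\varepsilon_1)/q .$$

*Policy cost.* The returned decision is optimal when $s(d)\ge D$. Otherwise it is within $\varepsilon_0+2\varepsilon_2$ of the minimum in (3). Thus $\mathcal T_\pi v\le v+qz$, where $z=(\varepsilon_0+2\varepsilon_2)/q$. If $z\le B$, Lemma EC.1 with $A=2B$ gives
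$$\mathcal T_\pi(v+z)\le\mathcal T_\pi v+(1-q)z\le v+z .$$
By (EC.2), $v^\pi\le v+z$.

*Running time.* We obtain $z\le\min\{\varepsilon,B\}$ with
$$J=O(1/\varepsilon),\qquad n=O\big(\varepsilon^{-2}\log(1/(\varepsilon\nu))\big),\qquad k=O(\log(1/\varepsilon)).$$
One evaluation of $Y$ takes $O(N\log(2N))$ operations, by sorting the breakpoints $d_i/a_i$ and $K_i/a_i$. Step 1 therefore takes $O(JnLN\log(2N))$ operations. After tabulating $G$ on the grid, Step 2 takes $O(kJ^2n)$. □

**Proof of Corollary 2.** Since $\Gamma^-a\le\xi\le\Gamma^+a$ and $\Gamma^+$ is atomless, all three inflows satisfy Assumption 1 with $L$ and the lower bound $p$ on the refill probability. Let $\mathcal W^\pm$ and $\mathcal T^\pm$ be the operators for $\Gamma^\pm a$. For nonnegative nondecreasing $U$, we have $\mathcal W^+U\le\mathcal WU\le\mathcal W^-U$.

It follows that $v^+\le\mathcal Tv^+$, so $v^+\le v$ by Lemma EC.2. It also follows that $\mathcal T_{\pi^-}v^-\le v^-$, so $v\le v^{\pi^-}\le v^-$ by Lemma 1 and (EC.2).

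Finally, Lemma EC.3 gives $\mathcal W^-v^-\le\mathcal W^+v^-+\theta e^{B/\theta}\omega$. Hence $v^-\le\mathcal T^+v^-+\theta e^{B/\theta}\omega$. Applying Lemma EC.2 to $\mathcal T^+$ with $A=B$ proves the last inequality. □
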